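\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\AUC}{\mathit{AUC}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\FA}{\widehat{A}}
\newcommand{\FR}{\widehat{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Evading Link Prediction Is Inapproximable:\\
Optimal Hardness for Local and Global Similarity Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Link prediction algorithms can reveal relationships that people wish to keep private, and those people may respond by rewiring the network. Waniek et al.\ proved that finding an optimal rewiring is NP-hard for nine local similarity indices, when exposure is measured by the area under the ROC curve or by the average precision. We show that the problem has no nontrivial additive approximation. For both metrics and every $\eps>0$, it is NP-hard to decide whether exposure can be brought down to $\eps$ or must remain at least $1-\eps$. This holds for the nine local indices and for seven global ones. It holds for an individual who can only remove her own edges, and also when the whole network may be modified. We further show that the average precision is NP-hard to approximate within a factor of $n^{2-\eps}$ on $n$-node networks, where the exponent $2$ is optimal, and within a polynomial factor even when there is one link to hide.
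\end{abstract}

\section*{Introduction}

The structure of a social network says a good deal about relationships that its members have not declared. A standard way to extract this information is to give each unconnected pair of nodes a score, using a \emph{similarity index}, and to inspect the pairs that score highest~\cite{lu}. Local indices use only the neighbourhoods of the two nodes. Global indices, such as Katz, SimRank and the average commute time, use the entire network.

Waniek et al.~\cite{waniek,waniek2} asked how an ``evader'' can push her private links down this ranking by adding and removing a limited number of edges. They proved that the optimal choice is NP-hard to find for nine local indices, and proposed heuristics, which they also tested against seven global indices. The proof in~\cite{waniek} concerns exact optima, does not cover global indices, and confines the evader to a prescribed list of modifications. It leaves open whether an efficient algorithm can always hide the links nearly as well as possible.

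Later work has mostly studied the scores of the hidden links rather than their ranks. Zhou et al.~\cite{zhou} minimize the total score by removing edges. They give NP-hardness results for local indices, Katz and the commute time, as well as algorithms for special cases. Dey and Medya~\cite{dey} study the parameterized complexity of reducing the number of common neighbours. They also show that the number of removals needed to eliminate all common neighbours is approximable within a factor of $2$, and no better under the Unique Games Conjecture. For the original problem, which is about ranks, we know of no earlier inapproximability theorem and of no hardness result for a global index.

We prove that a polynomial-time algorithm cannot tell almost complete concealment from almost complete exposure, unless $\mathrm{P}=\mathrm{NP}$. This is the largest possible additive gap, and it holds for all sixteen indices with no restriction on where the network is modified. We also determine the optimal exponent of the multiplicative ratio for the average precision. Finally, we obtain a polynomial inapproximability factor in the special case used in the proof of~\cite{waniek}.

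\section*{Results}

\subsection*{Theoretical Analysis}

Let $G=(V,E)$ be a simple undirected network with $n$ nodes, and let $\bar E$ be its set of non-edges. We write $\cS$ for the set of sixteen similarity indices in Section~\ref{sec:indices}. The exposure of a set of non-edges is measured by the area under the ROC curve ($\AUC$) or by the average precision ($\AP$); see Section~\ref{sec:metrics}. Both lie in $[0,1]$, and the evader wants them to be small.

\begin{definition}[Evading Link Prediction~\cite{waniek}]
Fix an index $s$ and a metric $f\in\{\AUC,\AP\}$. An instance consists of a network $G$, a nonempty set of \emph{hidden links} $H\subset\bar E$, a budget $b$, and sets $\FA\subseteq\bar E\setminus H$ and $\FR\subseteq E$. A \emph{rewiring} adds a set $E^+\subseteq\FA$ and removes a set $E^-\subseteq\FR$, where $|E^+|+|E^-|\le b$. The task is to find a rewiring that minimizes the value of $f$ for $H$ in the resulting network.
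\end{definition}

We call an instance \emph{unrestricted} if $\FA=\bar E\setminus H$ and $\FR=E$. We call it \emph{individual} if all hidden links share an end $x$, the set $\FA$ is empty, and $\FR$ consists of the edges at $x$. Our main theorem, proved in Section~\ref{sec:main}, covers both extremes.

\begin{theorem}\label{thm:main}
Fix $f\in\{\AUC,\AP\}$ and $0<\eps<1/2$. Given a network $G$, a node $x$, a set $H$ of non-edges at $x$ and a budget $b$, it is NP-hard to distinguish between the following cases.
\begin{description}
\item[Yes:] There are $b$ edges at $x$ whose removal gives $f\le\eps$ for all indices in $\cS$ simultaneously.
\item[No:] Every unrestricted rewiring with budget $b$ gives $f\ge1-\eps$ for every index in $\cS$.
\end{description}
Moreover, unless $\mathrm{P}=\mathrm{NP}$, for no $s\in\cS$ and no constant $\zeta<1$ can a polynomial-time algorithm always find a rewiring within additive error $\zeta$ of the optimum. This holds for individual instances and for unrestricted ones.
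\end{theorem}

Leaving the network unchanged has additive error at most $1$, so the theorem is tight. In particular, unless $\mathrm{P}=\mathrm{NP}$, every efficient heuristic sometimes leaves the $\AUC$ above $0.99$ when a value below $0.01$ is attainable.

\subsection*{Multiplicative Approximation}

The average precision always lies between $2/n^2$ and $1$, so leaving the network unchanged approximates it within a factor of $n^2/2$. The exponent cannot be lowered; see Section~\ref{sec:mult}.

\begin{theorem}\label{thm:mult}
Fix $s\in\cS$ and $\eps>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a rewiring whose $\AP$ is within a factor of $n^{2-\eps}$ of the optimum. This holds for individual instances and for unrestricted ones.
\end{theorem}

\subsection*{Hiding a Single Link}

The two theorems above use many hidden links. The instances in~\cite{waniek} have one hidden link and only allow additions at one of its ends. This special case is also hard to approximate; see Section~\ref{sec:single}.

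\begin{theorem}\label{thm:single}
For every $s\in\cS$ there is a constant $\eps_0>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a rewiring whose $\AP$ is within a factor of $n^{\eps_0}$ of the optimum, even if $H=\{(x,x')\}$, $\FR=\emptyset$, and every pair in $\FA$ contains $x$.
\end{theorem}

\section*{Materials and Methods}

\subsection*{Outline of the Reduction}

The proof of Theorem~\ref{thm:main} has three parts. First, we exhibit a host network in which all sixteen indices rank non-edges by their number of common neighbours, up to a constant error and, for the commute time, an explicit degree term. This remains true after an arbitrary small set of modifications. The host is an additive version of F\"uredi's construction~\cite{furedi}; see also~\cite{lazebnik}. That degrees dominate the commute time in well-connected networks was shown by von Luxburg, Radl and Hein~\cite{luxburg}; we also need the next term of the expansion.

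Second, we prove a gap of $1-\delta$ versus $\delta$ for satisfying linear inequalities over the unit cube. The closest results we know concern learning halfspaces, where the optimal gap is $1-\delta$ versus $1/2+\delta$~\cite{fgkp,gr,fgrw}. Testing several Label Cover vertices together follows Feige~\cite{feige} and Feldman et al.~\cite{fgrw}, and using noise to force short lists of labels follows H{\aa}stad~\cite{hastad}. To get below $1/2$ we use coefficients that are usually negative and have widely separated random magnitudes.

Third, we turn the inequalities into sets of mutual friends, by standard pairwise independent sampling, and plant these sets in the host.

\subsection*{Known Hardness Results}

A \emph{Label Cover} instance is a biregular bipartite multigraph with sides $U,U'$, together with alphabets $\Sigma,\Sigma'$ and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labelling of $U$ by $\Sigma$ and of $U'$ by $\Sigma'$ satisfies $e=(u,u')$ if $\pi_e$ maps the label of $u$ to that of $u'$.

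\begin{fact}[\cite{almss,raz}; see \cite{feige} for regularity]\label{fact:lc}
For every $\eta>0$ there are alphabets of constant size for which it is NP-hard to distinguish Label Cover instances in which all edges can be satisfied from those in which no labelling satisfies more than an $\eta$ fraction of the edges.
\end{fact}

\begin{fact}[\cite{zuckerman}]\label{fact:is}
For every $0<\eta<1/2$, it is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\eta}$ from those with independence number at most $N^{\eta}$.
\end{fact}

\section*{Conclusion}

Evading link prediction has no nontrivial additive approximation for any of the sixteen indices, and for the average precision the trivial ratio has the optimal exponent. These are worst-case statements about specially built networks and a fixed budget, so they are consistent with the good performance of heuristics reported in~\cite{waniek}. We have not determined how much a larger budget helps, or the exact approximability of hiding a single link.

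\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section*{Organization of the Appendix}
\begin{itemize}
\item \textbf{Section~\ref{sec:indices}} defines the sixteen indices;
\item \textbf{Section~\ref{sec:metrics}} defines the two metrics and gives bounds on $\AP$;
\item \textbf{Sections~\ref{sec:main}, \ref{sec:mult} and \ref{sec:single}} prove Theorems~\ref{thm:main}, \ref{thm:mult} and \ref{thm:single}.
\end{itemize}

\section{Link Prediction Algorithms}\label{sec:indices}

We write $N(u)$ for the neighbourhood of $u$, and put $d_u=|N(u)|$ and $c(u,v)=|N(u)\cap N(v)|$. The definitions below follow~\cite{lu,waniek}.

\subsection{Local Similarity Indices}

With $c=c(u,v)$, the nine local scores of $(u,v)$ are:
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
Common Neighbours & $c$ & Hub Depressed & $c/\max(d_u,d_v)$\\
Salton & $c/\sqrt{d_ud_v}$ & Leicht--Holme--Newman & $c/(d_ud_v)$\\
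Jaccard & $c/(d_u+d_v-c)$ & Adamic--Adar & $\sum_{w\in N(u)\cap N(v)}1/\log d_w$\\
S{\o}rensen & $2c/(d_u+d_v)$ & Resource Allocation & $\sum_{w\in N(u)\cap N(v)}1/d_w$\\
Hub Promoted & $c/\min(d_u,d_v)$ & &
\end{tabular}
\end{center}

\subsection{Global Similarity Indices}

Let $A$ be the adjacency matrix, $\lambda$ its largest eigenvalue, $D$ the diagonal degree matrix, and $L^+$ the pseudoinverse of $L=D-A$. The damping parameter $\alpha\in(0,1)$ is any fixed constant, and may differ between indices. The seven global scores of $(u,v)$ are:
\begin{itemize}
\item \emph{Katz:} $\big((I-\alpha A/\lambda)^{-1}\big)_{uv}$.
\item \emph{Leicht--Holme--Newman Global:} $2|E|\lambda\big((I-\alpha A/\lambda)^{-1}\big)_{uv}/(d_ud_v)$.
\item \emph{Average Commute Time:} $1/(L^+_{uu}+L^+_{vv}-2L^+_{uv})$.
\item \emph{Cosine:} $L^+_{uv}/\sqrt{L^+_{uu}L^+_{vv}}$.
\item \emph{Random Walk with Restart:} $Q_{uv}+Q_{vu}$, where $Q=(1-\alpha)(I-\alpha AD^{-1})^{-1}$.
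\item \emph{SimRank:} the solution of $s(u,u)=1$ and $s(u,v)=\frac{\alpha}{d_ud_v}\sum_{w\in N(u)}\sum_{w'\in N(v)}s(w,w')$ for $u\ne v$.
\item \emph{Matrix Forest:} $\big((I+L)^{-1}\big)_{uv}$.
\end{itemize}

\section{Performance Evaluation Metrics}\label{sec:metrics}

Call a non-edge \emph{ordinary} if it is not in $H$. For $e\in H$, let $o(e)$ be the number of ordinary non-edges that score higher than $e$. Let $\rho(e)$ be one plus the number of other hidden links that score higher than $e$. In both counts a tie contributes $1/2$. The metrics of~\cite{waniek} are
\[
\AUC=\frac1{|H|}\sum_{e\in H}\Big(1-\frac{o(e)}{|\bar E\setminus H|}\Big),
\qquad
\AP=\frac1{|H|}\sum_{e\in H}\frac{\rho(e)}{\rho(e)+o(e)},
\]
where the scores and $\bar E$ refer to the rewired network.

\begin{lemma}\label{lem:ap}
Let $h=|H|$ and $0\le\delta\le1/4$.
\begin{enumerate}
\item[(a)] If $o(e)\ge r>0$ for at least $(1-\delta)h$ hidden links, then $\AP\le\delta+h/r$.
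\item[(b)] If $o(e)\le\delta^2h/2$ for at least $(1-2\delta)h$ hidden links, then $\AP\ge1-4\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\rho(e)\le h$. For (b), sort $H$ by nonincreasing score. The link in position $i$ has $\rho(e)\ge i/2$. Hence at least $(1-3\delta)h$ links have both $\rho(e)\ge\delta h/2$ and $o(e)\le\delta^2h/2$. Each of them contributes at least $1-\delta$ to the sum.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{The Host Network}

\begin{definition}[The $\Phi(q,\mu)$ Network]
Let $\mu<q$ be powers of two. Let $\chi$ be an additive surjection from the field $\mathbb F_q$ onto an $\mathbb F_2$-vector space $Z$ of size $q/\mu$.
\begin{itemize}
\item \textbf{Nodes:} the $n=q^2/\mu$ elements of $\mathbb F_q\times Z$. Each set $\{a\}\times Z$ is a \emph{column}.
\item \textbf{Edges:} the off-diagonal ones of the symmetric $0/1$ matrix $B$ that has a one at $((a,\xi),(a',\xi'))$ exactly when $\xi+\xi'=\chi(aa')$.
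\end{itemize}
A node $u$ with $B_{uu}=1$ is a \emph{loop node}.
\end{definition}

For every node $u$, each column contains exactly one $w$ with $B_{uw}=1$. Squaring is a bijection of $\mathbb F_q$, so the loop nodes fill exactly $\mu$ columns, and every other column induces a perfect matching. The entry of $B^2$ at $((a,\xi),(a',\xi'))$ counts the $a''\in\mathbb F_q$ with $\chi((a+a')a'')=\xi+\xi'$. Therefore
\begin{equation}\label{eq:B2}
B^2=qI+\mu(J-Y),
\end{equation}
where $J$ is the all-ones matrix and $Y$ is the $0/1$ matrix of the relation ``in the same column''.

Let $m\ge\mu$. A network on the same nodes is \emph{$m$-close} to $\Phi(q,\mu)$ if the two differ in at most $m$ pairs. A node is \emph{special} if it is a loop node or an end of one of these pairs. Any other node has the same row in $A$ as in $B$. This gives the following properties.
\begin{enumerate}
\item[(H1)] $|d_u-q|\le m+1$ for all $u$, and $c(u,v)\le\mu+m$ for all $u\ne v$.
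\item[(H2)] Each node has at most $2m+\mu$ special neighbours, and its other neighbours lie in distinct columns.
\item[(H3)] Non-special nodes have degree $q$, and two of them in distinct columns have exactly $\mu$ common neighbours.
\end{enumerate}

Throughout, $O(\cdot)$ hides constants depending only on the damping parameters, and $O^*(\cdot)$ also hides a polynomial in $m$. A non-edge is \emph{generic} if its ends are non-special and lie in distinct columns. There are at most $q+2m$ special nodes, $O^*(nq)$ edges, and at most $nq$ pairs inside columns. Since $q/n=\mu/q$, we obtain:
\begin{enumerate}
\item[(H4)] Generic non-edges form a $1-O^*(1/q)$ fraction of all pairs of nodes.
\end{enumerate}

The next lemma lets us treat all indices together. It is essential that $\kappa$ does not depend on $m$.

\begin{lemma}\label{lem:host}
There are a positive integer $\kappa$ and a polynomial $P$, depending only on the damping parameters, with the following property. Let $q\ge P(m)$, let $G'$ be $m$-close to $\Phi(q,\mu)$, and let $s\in\cS$. Then $G'$ is connected, and there are a function $\psi$ that orders the non-edges of $G'$ exactly as $s$ does and a nondecreasing function $\varphi$ with $\varphi(q)=0$, such that every non-edge satisfies
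\[
\big|\psi(u,v)-c(u,v)-\varphi(d_u)-\varphi(d_v)\big|\le\kappa .
\]
\end{lemma}

\begin{proof}
We choose $P$ so large that each of the finitely many $O^*(q^{-1/2})$ bounds arising below is at most $1$. We take $\varphi=0$ except for the commute time. Matrix norms are spectral norms.

\medskip\noindent\textbf{Local indices.} By (H1), each local score equals $\sigma\, c(u,v)(1+O^*(1/q))$, where $\sigma$ is one of $1$, $1/q$, $1/(2q)$, $1/q^2$ and $1/\log q$. Since $c(u,v)=O^*(1)$, we can take $\psi=s/\sigma$.

\medskip\noindent\textbf{SimRank.} Let $\nu=\alpha^2\mu/(1-\alpha)$, so that $\nu=\alpha(\alpha\mu+\nu)$. Let $\tau$ be the maximum of $|s(u,v)-(\alpha c(u,v)+\nu)/q^2|$ over all $u\ne v$. Fix $u\ne v$. In the SimRank equation, the terms with $w=w'$ contribute $\alpha c(u,v)/q^2+O^*(q^{-3})$. By (H1)--(H3), all but $O^*(q)$ of the other terms have $c(w,w')=\mu$, and the rest have $c(w,w')=O^*(1)$. These terms therefore contribute $\alpha(\alpha\mu+\nu)/q^2=\nu/q^2$, with an error of at most $\alpha\tau+O^*(q^{-3})$. Thus $\tau\le\alpha\tau+O^*(q^{-3})$, so $\tau=O^*(q^{-3})$. Take $\psi=(q^2s-\nu)/\alpha$.

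\medskip\noindent\textbf{A matrix expansion.} The remaining six indices all involve a matrix inverse. Put $C=B-(\mu/q)J$. From \eqref{eq:B2}, $BJ=qJ$ and $J^2=nJ$ we get $C^2=qI-\mu Y$. Also $YB=J$ and $YJ=(q/\mu)J$, so $YC=0$. Hence $C^3=qC$ and $\|C\|\le\sqrt q$.

Let $A$ be the adjacency matrix of $G'$, and put $X=A-(\mu/q)J=C+\Delta$. The symmetric matrix $\Delta=A-B$ has entries in $\{0,\pm1\}$, at most $2m$ nonzero entries off the diagonal, and absolute row sums at most $m+1$. So $\|\Delta\|\le m+1$ and $\|X\|\le2\sqrt q$. We claim that
\begin{equation}\label{eq:X3}
\text{every entry of $X^3$ is $O(q)$.}
\end{equation}
In absolute value, the entries of $C^3=qC$ are at most $q$. Those of $C^2\Delta=q\Delta-\mu Y\Delta$ and of its transpose are at most $q+\mu(m+1)$. In an entry of $C\Delta C$, the diagonal of $\Delta$ contributes at most $\|C\|^2\le q$ and the rest contributes at most $2m$. The terms with at least two factors $\Delta$ have norm $O^*(\sqrt q)$. This proves \eqref{eq:X3}. Direct multiplication and (H1) also give
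\begin{equation}\label{eq:X2}
(X^2)_{uv}=(A^2)_{uv}-\mu+O^*(1/q)\ \text{ for all }u,v,
\qquad
\sum_w|X_{uw}X_{wv}|=O^*(1)\ \text{ for }u\ne v .
\end{equation}

Let $\gamma\in\{1,1/\alpha\}$ and $z=\gamma q$. Let $\Gamma$ be a diagonal matrix with entries $z+O^*(1)$. Then $\|\Gamma^{-1}\|\le2/q$, so $\Gamma-X$ is invertible and
\[
R:=(\Gamma-X)^{-1}=\sum_{\ell\ge0}R_\ell,\qquad R_\ell=\Gamma^{-1}(X\Gamma^{-1})^\ell .
\]
Since $\|R_\ell\|\le(2/q)(4/\sqrt q)^\ell$, the terms with $\ell\ge4$ have total norm $O(q^{-3})$. Since $\|\Gamma^{-1}-I/z\|=O^*(q^{-2})$, we have $\|R_3-X^3/z^4\|=O^*(q^{-7/2})$. By \eqref{eq:X3}, the entries of $R_3$ are then $O(q^{-3})$. At a non-edge $(u,v)$, the entry of $R_0$ is zero, that of $R_1$ is $-\gamma\mu/z^3+O^*(q^{-4})$, and by \eqref{eq:X2} that of $R_2$ is $(c(u,v)-\mu)/z^3+O^*(q^{-4})$. Hence
\begin{equation}\label{eq:R}
z^3R_{uv}=c(u,v)-(1+\gamma)\mu+O(1).
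\end{equation}

\medskip\noindent\textbf{Katz, Leicht--Holme--Newman Global, and Random Walk with Restart.} Take $\Gamma=(\lambda/\alpha)I$ for the first two indices and $\Gamma=D/\alpha$ for the third. As $\lambda$ lies between the least and the greatest degree, we have $\gamma=1/\alpha$ in each case. Put $M=(\Gamma-A)^{-1}$. Up to positive factors independent of the pair, the three scores are $M_{uv}$, $M_{uv}/(d_ud_v)$ and $(d_u+d_v)M_{uv}$.

The series $M=\sum_\ell\Gamma^{-1}(A\Gamma^{-1})^\ell$ converges because $\gamma>1$, so $M$ is entrywise nonnegative. Every entry of $(\Gamma-A)\one$ is $(z-q)(1+O^*(1/q))$. Consequently every entry of $M\one$ is $(1+O^*(1/q))/(z-q)$. The Sherman--Morrison formula gives
\[
M=R+\omega(M\one)(M\one)^{\mathsf T},\qquad
\omega=\frac{\mu/q}{1+(\mu/q)\one^{\mathsf T}M\one}\in(0,\mu/q].
\]
So $z^3(M_{uv}-R_{uv})=\omega z^3/(z-q)^2+O^*(1/q)$. By \eqref{eq:R}, $z^3M_{uv}=c(u,v)+\nu'+O(1)$, where $\nu'=O^*(1)$ does not depend on the pair. Multiplying by a factor $1+O^*(1/q)$ preserves this form. By (H1), an increasing affine function of each score therefore serves as $\psi$.

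\medskip\noindent\textbf{Matrix Forest.} Take $\Gamma=I+D$. Since $\mu/q=q/n$, we have $\Gamma-X=I+L+(q/n)J$, and so $(I+L)^{-1}=R+\frac{q}{(q+1)n}J$. The claim follows from \eqref{eq:R}.

\medskip\noindent\textbf{Cosine and Average Commute Time.} Take $\Gamma=D$. The matrix $\Gamma-X=L+(q/n)J$ is invertible, so $G'$ is connected and $L^+=R-(\mu/q^3)J$. We now need the diagonal of $R$. We have $(R_0)_{uu}=1/d_u$, $(R_1)_{uu}=-\mu/q^3+O^*(q^{-4})$, and $(R_2)_{uu}=d_u^{-2}\sum_wX_{uw}^2/d_w$. The difference $1/d_w-1/q$ is $O^*(q^{-2})$, and it vanishes unless $w$ is special. By (H2), the sum of $X_{uw}^2$ over special $w$ is at most $2m+\mu+n(\mu/q)^2=O^*(1)$. Using \eqref{eq:X2}, we get
\[
(R_2)_{uu}=\frac{(X^2)_{uu}}{qd_u^2}+O^*(q^{-4})=\frac1{qd_u}-\frac{\mu}{q^3}+O^*(q^{-4}),
\qquad
R_{uu}=\frac{1+1/q}{d_u}-\frac{2\mu+O(1)}{q^3}.
\]
In particular $L^+_{uu}=(1+O^*(1/q))/q$. By \eqref{eq:R}, the Cosine score is $(c(u,v)-3\mu+O(1))/q^2$, and we take $\psi=q^2s+3\mu$. For the commute time,
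\[
\frac1{s(u,v)}=R_{uu}+R_{vv}-2R_{uv}
=\Big(1+\frac1q\Big)\Big(\frac1{d_u}+\frac1{d_v}\Big)-\frac{2c(u,v)+O(1)}{q^3}.
\]
Here we take $\psi=q(q+1)-q^3/(2s)$ and $\varphi(d)=\frac12q(q+1)(1-q/d)$.
\end{proof}

For the rest of the paper we fix the constant $g=2\kappa+2$.

\subsection{A Hard Problem on Sets}

We start with linear inequalities. The idea is that a correct labelling makes large terms of opposite signs almost cancel. When no good labelling exists, one term usually dominates the sum, and that term is usually negative. Lists may contain repetitions, and fractions are taken with multiplicity.

\begin{lemma}\label{lem:linear}
Fix $0<\delta<1/2$. Given a finite set $\Omega$, an integer $1\le k_0\le|\Omega|$, and a list of vectors $a\in\mathbb Z^\Omega$ with entries bounded in terms of $\delta$, it is NP-hard to distinguish between the following cases.
\begin{description}
\item[Yes:] Some $y\in\{0,1\}^\Omega$ with exactly $k_0$ ones has $a\cdot y\ge1$ for at least a $1-\delta$ fraction of the list.
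\item[No:] Every $y\in[0,1]^\Omega$ has $a\cdot y>1/2$ for at most a $\delta$ fraction of the list.
\end{description}
\end{lemma}

\begin{proof}
Let $r=\lceil4/\delta\rceil$, and take an instance from Fact~\ref{fact:lc} with $\eta=r^{-9}$. Put $\Omega=U\times\Sigma$, $k_0=|U|$ and $\Lambda=r^2|\Sigma|r^{4r^7}$. Generate a random vector $a$ as follows, making all choices independently.
\begin{enumerate}
\item Choose a uniform vertex of $U'$ and $r$ uniform edges $e_1,\dots,e_r$ at it. Let $u_i\in U$ be the other end of $e_i$.
\item For each $j\in\Sigma'$, choose a uniform \emph{leader} $i_j\in\{1,\dots,r\}$ and a uniform \emph{scale} $w_j\in\{r^4,r^8,\dots,r^{4r^7}\}$.
\item A \emph{slot} is a pair $(i,\sigma)\in\{1,\dots,r\}\times\Sigma$. It \emph{projects} to $j=\pi_{e_i}(\sigma)$. Give it the coefficient $rw_j$ if $i=i_j$, and $-w_j$ otherwise.
\item \emph{Spoil} each slot with probability $r^{-2}$, replacing its coefficient by $-2\Lambda^2$.
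\end{enumerate}
Define $a\cdot y$ as the sum, over all slots $(i,\sigma)$, of the coefficient times $y_{u_i,\sigma}$. The absolute values of the coefficients in step 3 sum to at most $\Lambda$. The experiment can be realized with polynomially many equally likely outcomes, and we list one vector for each.

Suppose that a labelling satisfies all edges, and let $y$ be the indicator of its labels on $U$. Exactly one slot for each $i$ has $y_{u_i,\sigma}=1$, and these $r$ slots project to the same $j$. With probability at least $1-1/r$ none of them is spoiled, and then $a\cdot y=rw_j-(r-1)w_j\ge1$.

Now suppose that no labelling satisfies more than an $\eta$ fraction of the edges, and fix $y\in[0,1]^\Omega$. Call $\sigma$ \emph{significant} for $u$ if $y_{u,\sigma}\ge1/(2\Lambda)$, and call the slot $(i,\sigma)$ significant if $\sigma$ is significant for $u_i$. The other slots contribute at most $1/2$ to $a\cdot y$.

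Two edges at a vertex of $U'$ \emph{collide} if their ends in $U$ each have at most $r^3$ significant labels, and the projections of these two sets of labels intersect. Let $p$ be the probability that $e_1$ and $e_2$ collide. Give each vertex of $U$ a uniform significant label. Independently, let each vertex of $U'$ choose a uniform incident edge and take the projection of a uniform significant label of its other end. Use arbitrary labels where no significant label exists. This labelling satisfies an expected fraction at least $p/r^6$ of the edges, so $p\le r^6\eta=r^{-3}$. Hence some two of $e_1,\dots,e_r$ collide with probability at most $1/r$. Condition on a choice of edges with no collision. There are two cases.

\emph{Case 1: more than $r^3$ slots are significant.} With probability at least $1-(1-r^{-2})^{r^3}\ge1-1/r$, one of them is spoiled. It contributes at most $-\Lambda$, and all other slots together contribute at most $\Lambda$. So $a\cdot y\le0$.

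\emph{Case 2: at most $r^3$ slots are significant.} If there are none, then $a\cdot y\le1/2$. Otherwise let $\Pi\subseteq\Sigma'$ be the set of their projections. As there is no collision, the significant slots projecting to a given $j\in\Pi$ share their first coordinate, which we denote by $i(j)$. Let $y_j>0$ be the sum of their $y$-values. Spoiling only lowers coefficients, so the significant slots contribute at most
\begin{equation}\label{eq:sum}
\sum_{j\in\Pi}\xi_jw_jy_j,\qquad\text{where $\xi_j=r$ if $i_j=i(j)$, and $\xi_j=-1$ otherwise.}
\end{equation}
For $j\ne j'$ and a fixed $w_{j'}$, at most two of the $r^7$ values of $w_j$ put the ratio $w_jy_j/(w_{j'}y_{j'})$ in the interval $(r^{-4},r^4)$. There are at most $r^6/2$ pairs in $\Pi$. So with probability at least $1-1/r$, the largest product $w_jy_j$ is at least $r^4$ times each of the others. The leaders are independent of the scales, so this largest product has $\xi_j=-1$ with probability $1-1/r$. When both events occur, \eqref{eq:sum} is at most $w_jy_j(-1+r^3\cdot r\cdot r^{-4})=0$, and $a\cdot y\le1/2$.

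Altogether $a\cdot y>1/2$ with probability at most $3/r\le\delta$.
\end{proof}

A \emph{set system} consists of a finite set $W$, integers $0\le k,t\le|W|$, and a nonempty list of subsets of $W$. Given $T\subseteq W$, a listed set $S$ is \emph{low} if $|S\cap T|\le t-g$ and \emph{high} if $|S\cap T|\ge t+g$. Later, $T$ will be the set of friends that the evader keeps.

\begin{lemma}\label{lem:sets}
Given a list of vectors in $\mathbb Z^\Omega$ with entries in $[-M,M]$, an integer $1\le k_0\le|\Omega|$ and $\delta>0$, one can construct a set system, in time polynomial in the input size, $M$ and $1/\delta$, such that for every $p$:
\begin{enumerate}
\item[(a)] if some $y\in\{0,1\}^\Omega$ with $k_0$ ones has $a\cdot y\ge1$ for at least a $p$ fraction of the vectors, then some $T$ with $|T|=k$ makes at least a $p-\delta$ fraction of the sets low;
\item[(b)] if every $y\in[0,1]^\Omega$ has $a\cdot y>1/2$ for at most a $p$ fraction of the vectors, then every $T$ with $|T|\ge k$ makes at least a $1-p-\delta$ fraction of the sets high.
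\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $M$ is a power of two. Put
\[
\ell=\max(g,\lceil4M|\Omega|/\delta\rceil),\quad K=16M\ell,\quad W=\Omega\times\{1,\dots,K\},\quad k=Kk_0,\quad t=k/2-6\ell .
\]
Let $Q$ be the least power of two with $Q\ge|W|$. Identify $W$ with a subset of $\mathbb F_Q$, and order $\mathbb F_Q$ arbitrarily. For each vector $a$ and each $(\beta,\beta')\in\mathbb F_Q^2$, list the set $S$ of those $w=(i,i')\in W$ for which $\beta w+\beta'$ is among the first $Q(1/2-a_i/(2M))$ field elements.

Fix $a$ and $T$, and choose $(\beta,\beta')$ uniformly. The events $w\in S$ are pairwise independent. With $y_i=|T\cap(\{i\}\times\{1,\dots,K\})|/K$, we have
\[
\mathbb E|S\cap T|=|T|/2-8\ell\,(a\cdot y),\qquad
\operatorname{Var}|S\cap T|\le|W|/4\le\delta\ell^2 .
\]
By Chebyshev's inequality, $|S\cap T|$ is within $\ell$ of its mean with probability at least $1-\delta$. For (a), take $T=\{i:y_i=1\}\times\{1,\dots,K\}$. The mean is at most $t-2\ell$ whenever $a\cdot y\ge1$. For (b), the mean is at least $t+2\ell$ whenever $|T|\ge k$ and $a\cdot y\le1/2$. Both claims follow, since $\ell\ge g$.
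\end{proof}

\subsection{Planting a Set System in the Host}

\begin{definition}[Planting]
Let $\cK$ be a graph, called the \emph{core}, with a distinguished node $x$. Let $b_0\ge0$ be an integer not exceeding the degree of $x$ in $\cK$. To \emph{plant $\cK$ with surplus $b_0$}, identify its nodes with pairwise non-adjacent nodes in one loop-free column of $\Phi(q,\mu)$, and add the edges of $\cK$. Then delete at each core node as many host edges as its degree in $\cK$, except that $b_0$ fewer are deleted at $x$.
\end{definition}

For an instance with budget $b$ we always put $m=|V(\cK)|+3|E(\cK)|+b+\mu$, which does not depend on $q$. We take $q$ to be the least power of two above a sufficiently large fixed polynomial in $m$, so that in particular $q\ge\max(P(m),2m^2)$. Planting is then possible and takes time polynomial in $m$. Every rewiring of the planted network is $m$-close to the host, so Lemma~\ref{lem:host} applies to it.

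Two nodes of one column have no common neighbour in the host, and a non-core node has at most one neighbour in the core. Hence the planted network has these properties.
\begin{enumerate}
\item[(P1)] The node $x$ has degree $q+b_0$, the other core nodes have degree $q$, and all remaining nodes have degree at most $q$.
\item[(P2)] A pair of core nodes has the same adjacency and the same common neighbours as in $\cK$. Any other pair has at most $\mu+1$ common neighbours.
\end{enumerate}

Now take a set system with list $S_1,\dots,S_h$. Put $b=|W|-k$, and let $\theta$ be the least power of two with $\theta\ge2|W|+2+g$. A \emph{connector} of a pair is a new core node whose only neighbours in $\cK$ are the two nodes of that pair. The core consists of:
\begin{itemize}
\item the set $W$, and a node $x$ adjacent to all of $W$;
\item for each $j$, a node $v_j$ adjacent to all of $S_j$, and $\theta-t$ connectors of $(x,v_j)$;
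\item some number of disjoint \emph{decoy} pairs of new nodes, each with $\theta$ connectors.
\end{itemize}
Plant this core with surplus $b$ to obtain $G$, and let $H=\{(x,v_j):1\le j\le h\}$. The value of $\mu$ and the number of decoys are chosen later. Call a non-edge of a rewired network a \emph{reference} if its ends have degree $q$ and exactly $\theta$ common neighbours.

\begin{lemma}\label{lem:plant}
The following hold for every index in $\cS$.
\begin{enumerate}
\item[(a)] Let $T\subseteq W$ have size $k$, and remove the $b$ edges between $x$ and $W\setminus T$. If $S_j$ is low, then $(x,v_j)$ scores strictly below every reference.
\item[(b)] Take any unrestricted rewiring, and let $T$ be the set of nodes of $W$ still adjacent to $x$. Then $|T|\ge k$. For all but at most $2b$ of the $j$ for which $S_j$ is high, $(x,v_j)$ scores strictly above every non-edge that has at most $\theta+1$ common neighbours and at most one end of degree greater than $q$. At most $2b+1$ nodes have degree greater than $q$.
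\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both $x$ and $v_j$ now have degree $q$, and $c(x,v_j)=\theta-t+|S_j\cap T|\le\theta-g$. By Lemma~\ref{lem:host}, $\psi(x,v_j)\le\theta-g+\kappa<\theta-\kappa$. A reference has $\psi\ge\theta-\kappa$.

(b) The first and last claims follow from the budget and (P1). For every $u\ne x$, the new degrees satisfy
\[
d_x\ge q+b-|E^-|\ge q+|E^+|\ge d_u .
\]
So a non-edge of the stated kind has $\psi\le\theta+1+\varphi(d_x)+\kappa$. Discard each $j$ for which $v_j$ or a connector of $(x,v_j)$ is an end of a pair in $E^+\cup E^-$. This discards at most $2b$ values. For any other $j$ with $S_j$ high, $v_j$ has degree $q$ and $c(x,v_j)\ge\theta+g$. Hence $\psi(x,v_j)\ge\theta+g+\varphi(d_x)-\kappa=\theta+2+\varphi(d_x)+\kappa$.
\end{proof}

\subsection{Completing the Proof}

It remains to supply the references. For $\AUC$ we make almost every non-edge a reference. For $\AP$ we use only the decoys, so that a rewiring can lift few ordinary non-edges above the hidden links.

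\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a rational $0<\delta\le\eps/4$. By Lemmas~\ref{lem:linear} and~\ref{lem:sets}, each used with $\delta/2$, it is NP-hard to distinguish between set systems in which
\begin{description}
\item[Yes:] some $T$ with $|T|=k$ makes at least a $1-\delta$ fraction of the sets low;
\item[No:] every $T$ with $|T|\ge k$ makes at least a $1-\delta$ fraction of the sets high.
\end{description}
Repeat all sets equally often, so that the length $h$ of the list satisfies
\begin{equation}\label{eq:h}
(2b+1)^2+|W|^2+2b\le\delta^2h/2 .
\end{equation}
In the Yes case we use the rewiring of Lemma~\ref{lem:plant}(a), after which at least $(1-\delta)h$ hidden links score below every reference. In the No case, after any rewiring, at least $(1-\delta)h-2b\ge(1-2\delta)h$ hidden links satisfy the conclusion of Lemma~\ref{lem:plant}(b). We call these links \emph{exposed}.

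\medskip\noindent\textbf{The metric $\AUC$.} Take $\mu=\theta$ and no decoys. Generic non-edges are references by (H3), and they are ordinary because the core lies in one column. By (H4) and the choice of $q$, after any rewiring they form at least a $1-\delta$ fraction of the ordinary non-edges. In the Yes case this gives $\AUC\le2\delta$. In the No case every exposed link scores above every reference, so $\AUC\ge(1-2\delta)(1-\delta)\ge1-3\delta$.

\medskip\noindent\textbf{The metric $\AP$.} Take $\mu=1$ and $\lceil h/\delta\rceil$ decoys. In the Yes case every decoy is a reference, so $\AP\le2\delta$ by Lemma~\ref{lem:ap}(a).

For the No case, consider a pair that is not a hidden link, not a decoy, and not contained in $W$. If it contains a connector or a non-core node, it has at most $2$ common neighbours in $G$, by (P2). Otherwise all its common neighbours lie in $W$. One modification adds at most one common neighbour, so after the rewiring the pair has at most $|W|+2+b\le\theta$ of them. Also, all but $2b$ decoys still have exactly $\theta$ common neighbours. Thus an ordinary non-edge that scores at least as high as an exposed link is contained in $W$, or is one of those $2b$ decoys, or has two ends of degree greater than $q$. By \eqref{eq:h} there are at most $\delta^2h/2$ such non-edges. Lemma~\ref{lem:ap}(b) gives $\AP\ge1-4\delta$.

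\medskip
Both constructions take polynomial time, which proves the first assertion. For the second, choose $\eps<(1-\zeta)/2$. In the Yes case, an algorithm with additive error $\zeta$ returns a rewiring with $f<1-\eps$. Our lower bounds on $f$ used the No assumption only for the set $T$ of the rewiring in question. So the returned set $T$ makes less than a $1-\delta$ fraction of the sets high. This cannot happen in the No case, and it can be checked in polynomial time without evaluating any index.
\end{proof}

\section{Proof of Theorem~\ref{thm:mult}}\label{sec:mult}

Here we need every link to be hidden in the Yes case, while one exposed link is enough in the No case.

\begin{proof}
Take an $N$-vertex graph $F$ from Fact~\ref{fact:is} with $\eta=1/(4g)$; we may assume that $N$ is large. Let $W=V(F)$, $k=\lceil N^{1-\eta}\rceil$ and $t=g+1$. List the empty set and all cliques of size $2g+1$, each $2b+1$ times, where $b=N-k$. In the Yes case, an independent set $T$ of size $k$ makes every listed set low. In the No case we use the Erd\H{o}s--Szekeres bound: a graph with $\binom{i+j}{i}$ vertices has a clique of size $i+1$ or an independent set of size $j+1$. For $i=2g$ and $j=\lfloor N^\eta\rfloor$ we have $\binom{i+j}{i}\le(j+1)^{2g}\le4^g\sqrt N\le k$. So every $T$ with $|T|\ge k$ contains a listed clique, and makes its $2b+1$ copies high.

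Build $G$ and $H$ as for Lemma~\ref{lem:plant}, with $\mu=\theta$ and no decoys. In the Yes case, Lemma~\ref{lem:plant}(a), (H3), (H4) and Lemma~\ref{lem:ap}(a) with $\delta=0$ give an individual rewiring with $\AP=O^*(n^{-2})$.

Now take any rewiring whose set $T$ contains a listed clique. Some hidden link $e$ satisfies the conclusion of Lemma~\ref{lem:plant}(b). We count the pairs $(u,v)$ with $c(u,v)\ge\mu+2$. Let $V_0$ be the set of ends of pairs in which the rewired network differs from the host, so $|V_0|\le2m$. If $u,v\notin V_0$, then $c(u,v)\le\mu$. If $u\in V_0$ and $v\notin V_0$, then each common neighbour that the pair lacks in the host is a host neighbour of $v$ lying in $V_0$. So $c(u,v)\ge\mu+2$ forces $v$ to have two host neighbours in $V_0$, and by \eqref{eq:B2} at most $\mu|V_0|^2$ nodes do. Including the pairs inside $V_0$, there are $O^*(1)$ such pairs in all. At most $(2b+1)^2$ pairs have two ends of degree greater than $q$. Therefore $o(e)=O^*(1)$, and $\AP\ge1/(h(h+o(e)))$ with $h\le m$.

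Thus there is a fixed polynomial $P_1$ such that the optimum is at most $P_1(m)/n^2$ in the Yes case, while $\AP\ge1/P_1(m)$ whenever $T$ contains a listed clique. Choose $q$, still polynomial in $m$, so that $P_1(m)^2<q^\eps\le n^\eps$. In the Yes case, an $n^{2-\eps}$-approximation then returns a rewiring whose set $T$ contains no listed clique. No such rewiring exists in the No case, so the algorithm distinguishes the two cases.
\end{proof}

\section{Proof of Theorem~\ref{thm:single}}\label{sec:single}

This time the pairs $(x,v_j)$ are ordinary non-edges, and the evader tries to lift them above her one hidden link.

\begin{proof}
Take an $N$-vertex graph $F$ from Fact~\ref{fact:is} with $\eta=1/4$, where $N$ is large. Let $\Omega=V(F)$ and $k_0=\lceil N^{3/4}\rceil$. For each vertex $u$, list the vector $a^u$ with $a^u\cdot y=y_u-\sum_{v:\,uv\in E(F)}y_v$. The indicator $y$ of an independent set has $a^u\cdot y=1$ for each of its members $u$. Conversely, for any $y\in[0,1]^\Omega$, the vertices with $a^u\cdot y>1/2$ form an independent set, because each has a larger $y$-value than all its neighbours. Apply Lemma~\ref{lem:sets} with $\delta=1/N$. In the Yes case, some $T$ with $|T|=k$ makes at least an $N^{-1/4}/2$ fraction of the sets low. In the No case, every $T$ with $|T|\ge k$ makes at least a $1-2N^{-3/4}$ fraction high. Repeat the sets equally often so that $h\ge N|W|^2$.

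Define $b$ and $\theta$ as before. The core consists of $W$, two nodes $x,x'$ with $\theta$ connectors, and, for each $j$, a node $v_j$ adjacent to all of $S_j$ together with $\theta+t-|S_j|$ connectors of $(x,v_j)$. There are no edges between $x$ and $W$. Plant this core with surplus $0$ and $\mu=1$. Put $H=\{(x,x')\}$, $\FA=\{(x,w):w\in W\}$ and $\FR=\emptyset$.

A rewiring joins $x$ to $W\setminus T$ for some $T$ with $|T|\ge k$. Afterwards $x'$ and all the $v_j$ have degree $q$, and
\[
c(x,x')=\theta,\qquad c(x,v_j)=\theta+t-|S_j\cap T| .
\]
By Lemma~\ref{lem:host}, $(x,v_j)$ scores strictly above $(x,x')$ if $S_j$ is low, and strictly below it if $S_j$ is high. Consider any other ordinary non-edge that is not contained in $W$. As in the proof of Theorem~\ref{thm:main}, it has at most $|W|+2+b\le\theta-g$ common neighbours. Only $x$ and its new neighbours can have degree greater than $q$, so at most one end of this non-edge does, and that end has degree at most $d_x$. The non-edge therefore scores strictly below $(x,x')$.

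Since there is one hidden link, $\AP=1/(1+o(x,x'))$. In the Yes case the optimum is thus at most $2N^{1/4}/h$. On the other hand, if $T$ makes at least a $1-2N^{-3/4}$ fraction of the sets high, then
\[
\AP\ge\frac1{1+|W|^2+2hN^{-3/4}}\ge\frac{N^{3/4}}{4h}.
\]
So in the Yes case, an algorithm with ratio less than $\sqrt N/8$ returns a set $T$ that makes a smaller fraction high, which is impossible in the No case. Finally, $n$ is bounded by a fixed polynomial in $N$, so $n^{\eps_0}<\sqrt N/8$ for a suitable constant $\eps_0>0$.
\end{proof}

\end{document}
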